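# The sample size required for the oracle property of adaptive Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a multi-stage trial, the subjects who do not respond to the last treatment lie on a hyperplane in covariate space. Goldberg, Song and Kosorok proposed adaptive Q-learning in order to identify this hyperplane exactly and to estimate as if it were known. We determine how much data any method needs for this oracle property. We assume a linear second-stage model with sub-Gaussian errors, well-conditioned covariates of norm $O(\sqrt q)$, where $q$ is the number of tailoring variables, a uniform linear margin condition, and a share $\pi$ of non-responders who are well spread over the hyperplane. The oracle property can then be attained uniformly if and only if $n\pi^2/q^3\to\infty$. For fixed $\pi$ and $q\log^2q\ll n\ll q^3$, the minimax error in the direction of the hyperplane has exact order $(q/n)^{3/4}$. An iterated version of adaptive Q-learning, which uses the constants in the assumptions, attains both bounds. The original estimator with a least-squares pilot misses the threshold by at least a factor $\log q$ for $\pi=1$, however it is tuned.

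*AMS subject classifications:* Primary 62C20; secondary 62F12, 62J05.

*Keywords and phrases:* Dynamic treatment regimes, indifference hyperplane, minimax lower bound, oracle property, Q-learning.

## 1. Introduction

A dynamic treatment regime selects each treatment in a sequence according to the history of the patient. Q-learning estimates the best regime by a backward series of regressions. Each regression uses the maximum of the fitted values from the following stage, and this maximum is not differentiable where two treatments are equally good. The earlier-stage parameters are therefore non-regular when some subjects are non-responders, that is, have a last-stage treatment effect of zero [10]. In a linear model these subjects lie on the *indifference hyperplane*.

Several remedies have been studied. Chakraborty et al. [1] thresholded the estimated effects, and Song et al. [11] used a penalty to select the non-responders when the covariates are discrete. Zhu et al. [18] and Cheng et al. [2] treated high-dimensional models by selecting variables. Luedtke and van der Laan [9] and Whitehouse et al. [17] obtained normal limits for the optimal value without locating the non-responders. Goldberg, Song and Kosorok [4] had a more ambitious aim. They observed that the covariates of the non-responders carry noiseless information about the treatment effect vector. Their adaptive Q-learning is designed to recover the direction of this vector exactly, and hence to reduce the asymptotic variance. Their analysis concerns one fixed distribution.

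It is natural to ask how large a trial must be before this gain is available. Oracle properties generally fail under local alternatives [8], and non-differentiable functionals have no regular estimators [5]. These results do not settle the question, because the margin condition of [4], with a fixed constant, restricts exactly those alternatives. To our knowledge, no matching upper and lower bounds on the required sample size have been published.

A trial with $q$ equal strata suggests the answer. An effect within one stratum has standard error of order $\sqrt{q/n}$. If a share $\pi$ of all subjects are non-responders, those in one stratum have probability $\pi/q$. A linear margin condition allows a second group of the same probability whose effect is as small as $\pi/q$. To decide which group lies on the hyperplane we need $\sqrt{q/n}\ll\pi/q$, or $n\gg q^3/\pi^2$. The main work is to show that no other design is harder, even by a logarithmic factor.

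We obtain four results, all under the assumptions of Section 2, which also allow other covariate bounds and margin exponents in $(0,2)$. First, the minimax probability of misidentifying the hyperplane decays exponentially in $n\pi^2/q^3$. Second, below this threshold and for $n\gg q\log^2q$, the minimax squared error of the direction has order $\min\{q/n,\ \pi^{-1}(q/n)^{3/2}\}$. Third, the same threshold is needed to match the oracle at the first stage, even for a single scalar parameter. Finally, for $\pi=1$ and a least-squares pilot, no choice of the constants in the weights of [4] reaches the threshold. The choice of these constants was left open in Remark 3.2 of that paper.

Section 2 states the problem and the assumptions. Section 3 introduces the iterated procedure, and Section 4 contains the results. Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Q-learning and the uniform oracle problem

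We observe $n$ independent copies of a trajectory $(O_1,A_1,R_1,O_2,A_2,R_2)$ of states, treatments $A_t\in\{-1,1\}$ and rewards. As in [4], the Q-functions are modeled by
$$Q_t=\beta_t'S_{t(1)}+A_t\,\psi_t'S_{t(2)},\qquad \theta_t=(\beta_t',\psi_t')',\qquad t=1,2,$$
where $S_{t(1)}$ and $S_{t(2)}$ are functions of the history. We drop the stage index for most second-stage quantities. Thus $Y=R_2$, $S=S_{2(2)}\in\mathbb R^q$ and $Z=(S_{2(1)}',A_2S')'\in\mathbb R^{p+q}$ with $p\ge0$. The true second-stage parameter is $\theta^*=(\beta^{*\prime},\psi^{*\prime})'$, and the indifference hyperplane is $H=\{s:\psi^{*\prime}s=0\}$. The first-stage parameter $\theta_1^*$ is the population least-squares coefficient for the pseudo-outcome
$$Y_1=R_1+\beta^{*\prime}S_{2(1)}+|\psi^{*\prime}S|. \tag{1}$$

The *oracle estimator* $\hat\theta_2^{\rm or}$ is the least-squares estimator under the constraint $\psi\in\operatorname{span}(\psi^*)$. Substituting it in (1) and fitting the first stage by least squares gives $\hat\theta_1^{\rm or}$. Least-squares ties are broken by minimum norm.

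Adaptive Q-learning [4] tries to imitate the oracle by minimizing
$$\Phi_n(\theta)=\sum_{i=1}^n(Y_i-\theta'Z_i)^2+\lambda\sum_{i=1}^n\Big(1-\frac{|\hat\psi'S_i|}{h}\Big)_+|\psi'S_i|, \tag{2}$$
where we take the pilot $\hat\psi$ to be the least-squares estimator. The triangular weights come from [3]. Every choice of constants in Remark 3.2 of [4] corresponds to some $\lambda\ge0$ and $h>0$.

Let $\rho(u,v)$ be the sine of the angle between the lines spanned by $u$ and $v$, with $\rho(0,v)=1$. An estimator $\tilde\psi$ *identifies the hyperplane* when $\rho(\tilde\psi,\psi^*)=0$.

Fix $K\ge12$ and $\gamma\in(0,2)$. For $q\ge2$, $M\ge2\sqrt q$ and $\pi\in(0,1]$, let $\mathcal P=\mathcal P(q,M,\pi)$ be the class of laws that satisfy the following:

- **(C1)** $\|Z\|\le M$ almost surely. The eigenvalues of $E[ZZ']$ and the norm $\|\psi^*\|$ lie in $[1/K,K]$.
- **(C2)** $P(0<|\psi^{*\prime}S|\le x)\le(Kx)^\gamma$ for all $x>0$.
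- **(C3)** $\pi/K\le E[(u'S)^21_H(S)]\le K\pi$ for every unit vector $u\in H$.
- **(C4)** The error $\varepsilon=Y-\theta^{*\prime}Z$ satisfies $E[e^{t\varepsilon}\mid Z]\le e^{t^2/2}$ for all real $t$.

Conditions (C1) and (C2) are uniform counterparts of the boundedness, nonsingularity and margin assumptions of [4], where $\gamma=1$. Since (C1) forces $p+q\le KM^2$, the case $M^2\asymp q$ is the most favorable one. Condition (C4) includes the normal model (10) of [4], with the error variance scaled to one. Condition (C3) holds with $\pi=P(S\in H)$ when the covariates of the non-responders are well conditioned within $H$, and we call $\pi$ the share of non-responders.

**Remark 2.1.** Theorem 4.3 of [4] asserts identification whenever $P(S\in H)>0$, but some spanning condition such as (C3) is needed even for a fixed law. Let $S=(0,0,1)'$ with probability $1/2$, and otherwise let $S$ be uniform on the unit sphere. Take normal errors and $\psi^*=\psi_t=(\cos t,\sin t,0)'$ for $t\in[0,1]$. The covariate assumptions of [4] hold for each $t$. For any estimators $\tilde\psi_n$, the events $\{\rho(\tilde\psi_n,\psi_t)=0\}$ are disjoint in $t$, and the laws of the sample are mutually absolutely continuous. So for all but countably many $t$, the probability of identification is zero for every $n$. None of our proofs relies on the results of [4].

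Our results are expressed through
$$N=\frac n{M^2},\qquad n_0=M^2\Big(\frac{M^2}{\pi}\Big)^{2/\gamma},\qquad \Delta=\Big(\frac{n_0}{n}\Big)^{\gamma/2}=\frac{M^2}{\pi N^{\gamma/2}}. \tag{3}$$
For $\gamma=1$ and $M^2\asymp q$ we have $n_0\asymp q^3/\pi^2$. The positive constants $c$, $C$ and $N_0$ depend only on $K$ and $\gamma$, and may change from line to line.

## 3. Iterated adaptive Q-learning

The bandwidth $h$ in (2) has two conflicting tasks. It must exceed the error of the pilot in every direction, so that non-responders receive weight in every direction. It must also be small enough to exclude subjects with small nonzero effects. We avoid this conflict by using several independent pilots, each with a bandwidth of the order of the bound on its standard error. Every pilot may miss some non-responders, but different pilots miss them independently.

Let $J=\lceil\log^2N\rceil$ and $m_j=\lfloor n/(8j^2)\rfloor$. Choose disjoint groups of subjects: $B_0$ of size $\lfloor n/2\rfloor$, and $B_j$ and $B_j'$ of size $m_j$ for $1\le j\le J$. This is possible because $\sum j^{-2}<2$. If a group is empty, the output may be arbitrary. Call a group $B$ *good* if $|B|^{-1}\sum_{i\in B}Z_iZ_i'\succeq I/(2K)$.

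Let $\hat\psi^{(j)}$ be the least-squares estimator of $\psi^*$ from $B_j$. For $j\ge1$ define
$$w_j(s)=\Big(1-\frac{|\hat\psi^{(j)\prime}s|}{h_j}\Big)_+1\{B_j\text{ is good}\},\qquad h_j=M\sqrt{8K/m_j}.$$

**Step 1.** Put $a=\hat\psi^{(0)}/\|\hat\psi^{(0)}\|$, or any unit vector if $\hat\psi^{(0)}=0$. Starting from $b_J=a$, compute for $j=J,\dots,1$
$$b_{j-1}=\operatorname*{argmin}_{b:\ a'b=1}\Big\{\pi\|b-b_j\|^2+\frac1{m_j}\sum_{i\in B_j'}w_j(S_i)(b'S_i)^2\Big\}. \tag{4}$$

**Step 2.** With $h_*=M/\sqrt n$, let $\tilde b$ minimize
$$\Lambda(b)=\frac1n\sum_{i=1}^n\Big(1-\frac{|b_0'S_i|}{h_*}\Big)_+|b'S_i|\quad\text{subject to }a'b=1. \tag{5}$$

**Step 3.** Compute $\tilde\theta_2$ by least squares on the whole sample under the constraint $\psi\in\operatorname{span}(\tilde b)$. Substitute it in (1) and fit the first stage to obtain $\tilde\theta_1$.

The procedure requires only linear systems and one linear program. It uses $K$, $M$ and $\pi$, but not $\gamma$. The program (5) is a weighted form of the hyperplane-fitting step of Späth and Watson [12] and Tsakiris and Vidal [15]. Drawing a fresh sample at each iteration is a familiar device [6], and the contraction in (4) is in the spirit of the randomized Kaczmarz method [13].

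We need the following two properties of the weights.

**Lemma 3.1.** *Let $P\in\mathcal P$, $N\ge\max\{N_0,\log^2M\}$ and $1\le j\le J$. Then $Ew_j(s)\ge1/4$ for every $s\in H$ with $\|s\|\le M$. Moreover, for $S$ independent of $w_j$,*
$$E[w_j(S)(\psi^{*\prime}S)^2]\le Cj^4N^{-1-\gamma/2}.$$

## 4. Theoretical results

All our lower bounds come from one family of stratified trials. In each stratum, the treatment effect is the amount by which a biomarker $X$ exceeds a threshold. In $d$ of the strata there are two nearby candidates for this threshold.

**Example 4.1.** Let $e_0,\dots,e_{q-1}$ be the standard basis of $\mathbb R^q$. Choose an integer $1\le d\le q-1$ and $\delta>0$ such that
$$M\delta\le1,\qquad d\le(n_0\delta^2)^{\gamma/2}, \tag{6}$$
and put $g=M\delta/2$. The stratum $U\in\{0,\dots,q-1\}$ satisfies $P(U=j)=M^{-2}$ for $j\ge1$, so that $\kappa=P(U=0)\ge3/4$. The law of $X$ given $U=j$ is as follows.

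- If $j=0$, then $X=1$.
- If $1\le j\le d$, then $X=0,g,1$ with probabilities $\pi/3,\ 2\pi/3,\ 1-\pi$.
- If $j>d$, then $X=0,1$ with probabilities $\pi,\ 1-\pi$.

Let $A_1,A_2$ be uniform signs and let $\varepsilon,\xi$ be standard normal, all independent of each other and of $(U,X)$. Take $p=0$ and
$$S=e_0+A_1e_1\ \text{ if }U=0,\qquad S=Xe_0+\tfrac M2e_U\ \text{ if }U\ge1.$$
For $\omega\in\{0,1\}^d$ and a fixed $\eta>0$, let $P_\omega$ be the law under which
$$\psi^*=\psi^\omega=e_0-\delta\sum_{j=1}^d\omega_je_j,\qquad Y=A_2\,\psi^{\omega\prime}S+\varepsilon,\qquad R_1=\eta\xi-X.$$
The first-stage model is the saturated model $Q_1=\beta_1+\psi_1A_1$.

Lemma A.1 shows that $P_\omega\in\mathcal P$. The law of $S$ has finite support and does not depend on $\omega$. Our lower bounds thus hold for discrete covariates with a known distribution. When $M^2\asymp q$, the probability $P_\omega(S\in H)$ is of order $\pi$.

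We begin with exact identification. Infima over $\tilde\psi$ range over all estimators.

**Theorem 4.2.** *For every $n$ and every $P\in\mathcal P$, with probability at least $1-C\Delta$, iterated adaptive Q-learning satisfies*
$$\rho(\tilde b,\psi^*)=0,\qquad(\tilde\theta_1,\tilde\theta_2)=(\hat\theta_1^{\rm or},\hat\theta_2^{\rm or}). \tag{7}$$
*Moreover, for every $n$,*
$$\tfrac14e^{-n/n_0}\le\inf_{\tilde\psi}\sup_{P\in\mathcal P}P\{\rho(\tilde\psi,\psi^*)>0\}\le2e^{-cn/n_0}. \tag{8}$$

Below $n_0$ the non-responders are still informative. The next result shows that they reduce the effective number of unknown coefficients from $q$ to $\min\{q,\Delta\}$.

**Theorem 4.3.** *Assume $M^2\log^2M\le n\le n_0$. Then*
$$c\,\frac{\min\{q,\Delta\}}n\le\inf_{\tilde\psi}\sup_{P\in\mathcal P}E\rho^2(\tilde\psi,\psi^*)\le C\,\frac{\min\{q,\Delta\}}n. \tag{9}$$
*The upper bound is attained by $b_0$ when $\Delta\le q$, and by least squares otherwise. If in addition $\min\{q,\Delta\}\to\infty$, then $\inf_{P\in\mathcal P}P\{\rho(\tilde\psi,\psi^*)=0\}\to0$ for every sequence of estimators.*

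For $\gamma=1$, $M^2\asymp q$ and fixed $\pi$, the root mean squared error in (9) has order $(q/n)^{3/4}$.

We now turn to the first stage. From here on, $q$, $M$ and $\pi$ may depend on $n$. One might hope to reproduce the oracle's limit law for a scalar parameter without identifying the hyperplane. In the worst case this is not possible.

**Theorem 4.4.** *Assume $M^2\le n\le Ln_0$ for a constant $L\ge1$. For every $\eta>0$ there are sequences $P_{0n},P_{1n}\in\mathcal P$, with a correctly specified first-stage model $Q_1=\beta_1+\psi_1A_1$, under both of which*
$$\sqrt n(\hat\psi_1^{\rm or}-\psi_1^*)\to_d\mathcal N(0,\eta^2),$$
*while every estimator $\tilde\psi_1$ satisfies*
$$\max_{k=0,1}P_{kn}\{\sqrt n\,|\tilde\psi_1-\psi_1^*|\ge3/8\}\ge e^{-L}/4. \tag{10}$$

The bound (10) does not depend on $\eta$. Hence no fixed multiple of the oracle standard error gives confidence intervals with uniform asymptotic coverage above $1-e^{-L}/4$.

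**Corollary 4.5.** *Assume $n\ge M^2$. As $n\to\infty$, the following are equivalent:*

1. *$n/n_0\to\infty$.*
2. *Some estimator identifies the hyperplane with probability tending to one, uniformly over $\mathcal P$.*
3. *Some estimator $\tilde\theta_1$ satisfies $\sqrt n\|\tilde\theta_1-\hat\theta_1^{\rm or}\|\to_p0$, uniformly over $\mathcal P$.*

For $\gamma=1$ and $M^2\asymp q$, the first condition reads $n\pi^2/q^3\to\infty$. For $\gamma=1$ and fixed $q$ and $M$, it reads $\pi\sqrt n\to\infty$.

The last result shows that tuning (2) cannot replace the iteration, even if the tuning depends on the data.

**Theorem 4.6.** *Let $\pi=1$, $M^2=4q$ and $q\to\infty$, and assume $q\log q\ll n\ll n_0\log q$. There are laws $P_n\in\mathcal P$ under which the following holds with probability tending to one: for all $\lambda\ge0$ and $h>0$, no minimizer of (2) identifies the hyperplane.*

For $\gamma=1$ and $q^3\ll n\ll q^3\log q$, the original estimator therefore fails under these laws, whereas the iterated estimator equals the oracle with probability tending to one.

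## 5. Discussion

Under (C1)–(C4), the oracle property is uniformly attainable exactly when $n\gg n_0$. For the margin condition of [4] and covariates of norm $O(\sqrt q)$, this threshold is cubic in the number of tailoring variables. Well below the threshold, the non-responders can still improve the rate at which the direction is estimated.

These are worst-case statements, and particular covariate laws may require far less data. Also, Theorem 4.4 concerns the precision of the oracle. It does not rule out root-$n$ inference with a larger variance. Our upper bounds use a correct second-stage mean model and known values of $K$, $M$ and $\pi$, and we have not optimized the constants. Adaptation to unknown $\pi$ and the treatment of misspecified Q-functions remain open.

## Appendix A: Proofs

We use two standard inequalities. The first is the matrix Chernoff bound [14, Theorem 1.1]. Let $W_1,\dots,W_m$ be i.i.d. positive semidefinite $k\times k$ matrices with $\|W_i\|\le M^2$ and $EW_i\succeq\mu I$. Then
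$$P\Big\{\lambda_{\min}\Big(m^{-1}\sum_iW_i\Big)<\mu/2\Big\}\le ke^{-m\mu/(8M^2)}. \tag{11}$$
The second is the Bretagnolle–Huber inequality [16, Lemma 2.6]. For any laws $P,Q$ and any event $F$,
$$P(F^c)+Q(F)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}. \tag{12}$$

By (11) and (C1), a fixed group of $m$ subjects fails to be good with probability at most
$$KM^2e^{-m/(8KM^2)}. \tag{13}$$
Let $\hat\psi$ be the least-squares estimator from a good group. Given the $Z_i$, the variable $s'(\hat\psi-\psi^*)$ is a linear combination of the errors whose squared coefficients sum to at most $2K\|s\|^2/m$. By (C4), conditionally on the $Z_i$,
$$s'(\hat\psi-\psi^*)\ \text{ is sub-Gaussian with variance proxy }\ 2K\|s\|^2/m. \tag{14}$$

**Proof of Lemma 3.1.** For $N\ge N_0$ we have $m_j\ge n/(16j^2)$. Since $M\le e^{\sqrt N}$, the bound (13) for $B_j$ is at most $K\exp\{2\sqrt N-N/(128KJ^2)\}\le1/2$. For $\|s\|\le M$, the variance proxy in (14) is at most $h_j^2/4$.

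Suppose $s\in H$. Given that $B_j$ is good, $|\hat\psi^{(j)\prime}s|$ has mean at most $h_j/2$, so $w_j(s)$ has mean at least $1/2$. This proves the first claim.

If $|\psi^{*\prime}s|>kh_j$ for an integer $k\ge1$, then $w_j(s)>0$ requires that $B_j$ be good and that $|s'(\hat\psi^{(j)}-\psi^*)|>(k-1)h_j$. This has probability at most $2e^{-2(k-1)^2}$. Splitting according to $kh_j<|\psi^{*\prime}S|\le(k+1)h_j$ and using (C2), we get
$$E[w_j(S)(\psi^{*\prime}S)^2]\le K^\gamma h_j^{2+\gamma}\Big(1+2\sum_{k\ge1}(k+1)^{2+\gamma}e^{-2(k-1)^2}\Big).$$
The second claim follows because $h_j^2\le128Kj^2/N$ and $\gamma<2$. □

**Lemma A.1.** *In Example 4.1, $P_\omega\in\mathcal P$. If $\omega$ and $\omega'$ differ in one coordinate, then $\mathrm{KL}(P_\omega^n,P_{\omega'}^n)\le5n\delta^2/8$.*

**Proof.** Since $M^2\ge8$, we have $\|Z\|=\|S\|\le M$. Also $1\le\|\psi^\omega\|^2\le1+q/M^2\le5/4$. For $u=(u_0,y')'$,
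$$E(u'S)^2=\kappa(u_0^2+y_1^2)+M^{-2}\sum_{j\ge1}E[(u_0X+My_j/2)^2\mid U=j].$$
The inequalities $t^2/2-s^2\le(s+t)^2\le2s^2+2t^2$ show that this lies between $\|u\|^2/8$ and $3\|u\|^2/2$. Thus (C1) holds, and (C4) is immediate.

The effect $\psi^{\omega\prime}S$ is at least $1/2$ when $X=1$. Otherwise it is $0$ or $\pm g$, and the values $\pm g$ occur only in strata $1,\dots,d$. By (6), their total probability is at most $d\pi/M^2\le(M\delta)^\gamma=(2g)^\gamma$. Hence $P(0<|\psi^{\omega\prime}S|\le x)\le(2x)^\gamma$ for all $x>0$, which gives (C2).

For a unit vector $u\in H$, write $u-u_0\psi^\omega=(0,y')'$. Then $\|y\|^2=1+u_0^2\|\psi^\omega\|^2\in[1,9/4]$. Stratum $0$ contains no non-responders. For $j\ge1$, the event $\{U=j,\ S\in H\}$ has probability between $\pi/(3M^2)$ and $\pi/M^2$, and on it $u'S=My_j/2$. So $E[(u'S)^21_H(S)]\in[\pi/12,\,9\pi/16]$, which gives (C3).

Changing $\omega_j$ changes only the conditional mean of $Y$. The divergence is therefore $(n/2)\delta^2E(e_j'S)^2$, and $E(e_j'S)^2\le5/4$. □

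The next lemma is the main step in the upper bounds. Let $\mathcal E=\{a'\psi^*\ge\|\psi^*\|/2\}$, and on $\mathcal E$ put $b^*=\psi^*/(a'\psi^*)$. On this event $a'b^*=1$, $\|b^*\|\le2$ and $a'\psi^*\in[1/(2K),K]$.

Let $v=\psi^*/\|\psi^*\|$ and let $\Pi_H$ be the orthogonal projection onto $H$. If $u\perp a$, then $(u'v)^2\le\|u\|^2\{1-(a'v)^2\}$. Hence, on $\mathcal E$,
$$\|\Pi_Hu\|^2\ge\|u\|^2/4\qquad\text{for all }u\perp a. \tag{15}$$
Note also that $u's=(\Pi_Hu)'s$ for $s\in H$.

**Lemma A.2.** *Let $P\in\mathcal P$, $N\ge\max\{N_0,\log^2M\}$ and $\Delta\le q$. Then*
$$P(\mathcal E^c)+E[\|b_0-b^*\|^21_{\mathcal E}]\le C\Delta/n.$$

**Proof.** By (3), $\Delta/n=\pi^{-1}N^{-1-\gamma/2}\ge N^{-2}$. The event $\mathcal E$ holds whenever $\|\hat\psi^{(0)}-\psi^*\|\le\|\psi^*\|/2$. Applying (14) to each coordinate gives
$$E[\|\hat\psi^{(0)}-\psi^*\|^41\{B_0\text{ is good}\}]\le C(q/n)^2\le CN^{-2}.$$
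Markov's inequality, (13) and $M\le e^{\sqrt N}$ now yield $P(\mathcal E^c)\le CN^{-2}$.

Since $\Delta\le q\le M^2$, we have $\pi\ge N^{-\gamma/2}$. For $N\ge N_0$ and $j\le J$ it follows that
$$\pi m_j/M^2\ge N^{1-\gamma/2}/(16J^2)\ge1. \tag{16}$$
For the rest of the proof we condition on the data in $B_0$ and assume that $\mathcal E$ holds. Put $u_j=b_j-b^*$, which is orthogonal to $a$, and $\Pi=I-aa'$.

*One iteration.* Fix $j$. For $i\in B_j'$ let $c_i=\{w_j(S_i)/(\pi m_j)\}^{1/2}$. Let $\Gamma$ be the matrix with rows $c_iS_i'\Pi$, and let $r$ be the vector with entries $c_iS_i'b^*$. By (4), $u_{j-1}$ minimizes $\|x-u_j\|^2+\|\Gamma x+r\|^2$ over $x\perp a$. The unconstrained minimizer is already orthogonal to $a$, so
$$u_{j-1}=(I+\Gamma'\Gamma)^{-1}u_j-(I+\Gamma'\Gamma)^{-1}\Gamma'r. \tag{17}$$
The matrix $(I+\Gamma'\Gamma)^{-1}\Gamma'$ has norm at most $\sup_{t\ge0}t/(1+t^2)=1/2$. By Lemma 3.1,
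$$E\|r\|^2\le4K^2\pi^{-1}E[w_j(S)(\psi^{*\prime}S)^2]\le Cj^4\Delta/n. \tag{18}$$

*Contraction.* Let $G=\sum_{i\in B_j'}c_i^21_H(S_i)\Pi S_iS_i'\Pi$, so that $0\preceq G\preceq\Gamma'\Gamma$. For $x\ge0$, the minimum over $t$ of $(1-tx)^2+t^2x$ equals $1/(1+x)$. Therefore, for every real $t$,
$$\|(I+\Gamma'\Gamma)^{-1}u_j\|^2\le u_j'(I+\Gamma'\Gamma)^{-1}u_j\le u_j'(I+G)^{-1}u_j\le\|u_j\|^2-(2t-t^2)u_j'Gu_j+t^2\|Gu_j\|^2. \tag{19}$$

The vector $u_j$, the function $w_j$ and the data in $B_j'$ are independent. Let $E'$ denote expectation with $u_j$ and $w_j$ held fixed, and put
$$V=E'[u_j'Gu_j]=\pi^{-1}E'[w_j(S)1_H(S)(u_j'S)^2].$$
For any unit vector $z$, the Cauchy–Schwarz inequality and the upper bound in (C3) give $(z'E'[Gu_j])^2\le KV$. Since $Gu_j$ is an average of $m_j$ conditionally i.i.d. vectors, (16) gives
$$E'\|Gu_j\|^2\le KV+\frac{M^2}{\pi m_j}V\le(K+1)V.$$
With $t=1/(K+2)$, the $E'$-expectation of the right side of (19) is thus at most $\|u_j\|^2-V/(K+2)$.

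Now average over $w_j$. Lemma 3.1, the lower bound in (C3) and (15) give $E[V\mid u_j]\ge\|u_j\|^2/(16K)$. Consequently,
$$E\|(I+\Gamma'\Gamma)^{-1}u_j\|^2\le\tau^2E\|u_j\|^2,\qquad \tau=\Big(1-\frac1{16K(K+2)}\Big)^{1/2}<1. \tag{20}$$

*Summation.* Let $D_j=(E\|u_j\|^2)^{1/2}$. Then $D_J\le2$. By (17), (18), (20) and Minkowski's inequality, $D_{j-1}\le\tau D_j+Cj^2(\Delta/n)^{1/2}$. Hence
$$D_0\le2\tau^J+C(\Delta/n)^{1/2}\sum_{j\ge1}j^2\tau^{j-1}.$$
The series converges, and $\tau^J\le C/N\le C(\Delta/n)^{1/2}$ because $J\ge\log^2N$. □

**Proof of Theorem 4.2.** We first prove (7). By enlarging $C$, we may assume $\Delta\le1$. We may also assume $N\ge N_0$, because $\Delta\ge N^{-\gamma/2}$. Then $q\le M^2\le\pi N^{\gamma/2}\le N$, so Lemma A.2 applies. Let $\mathbb P_n$ be the empirical measure, and consider three events:

- (i) $\mathcal E$ holds and $\|b_0-b^*\|\le1/(2\sqrt n)$.
- (ii) $\mathbb P_n[(u'S)^21_H(S)]\ge\pi\|u\|^2/(2K)$ for all $u\in H$.
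- (iii) $\mathbb P_n(0<|\psi^{*\prime}S|\le2Kh_*)<\pi/(16KM^2)$.

By Lemma A.2 and Markov's inequality, (i) fails with probability at most $C\Delta$. By (11), applied within $H$, (ii) fails with probability at most
$$qe^{-\pi N/(8K)}\le N\exp\{-N^{1-\gamma/2}/(8K)\}\le CN^{-\gamma/2}\le C\Delta.$$
By (C2) and Markov's inequality, (iii) fails with probability at most $16KM^2\pi^{-1}(2K^2h_*)^\gamma\le C\Delta$.

Suppose all three events hold. By (i), $|b_0'S_i-b^{*\prime}S_i|\le h_*/2$ for every $i$. So in (5) every non-responder has weight at least $1/2$, and every subject with positive weight has $|\psi^{*\prime}S_i|\le2Kh_*$.

Let $u\perp a$ be nonzero. From $|u'S|\le M\|u\|$, (ii) and (15),
$$\mathbb P_n[|u'S|1_H(S)]\ge\frac{\mathbb P_n[(u'S)^21_H(S)]}{M\|u\|}\ge\frac{\pi\|u\|}{8KM}.$$
Together with (iii), this gives
$$\Lambda(b^*+u)-\Lambda(b^*)\ge\frac{\pi\|u\|}{16KM}-M\|u\|\,\mathbb P_n(0<|\psi^{*\prime}S|\le2Kh_*)>0.$$
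Thus $\tilde b=b^*$, and Step 3 returns the oracle estimators. This proves (7).

For the upper bound in (8), choose an integer $m\le Cn_0$ such that (7) fails with probability at most $1/4$ at sample size $m$. Run the procedure on $\ell=\lfloor n/m\rfloor$ disjoint blocks, and return the line that occurs most often. By Hoeffding's inequality the error probability is at most $e^{-\ell/8}\le2e^{-cn/n_0}$. This bound is also valid when $\ell=0$.

For the lower bound, take $d=1$ and $\delta=n_0^{-1/2}$ in Example 4.1. Condition (6) holds because $M\delta=(\pi/M^2)^{1/\gamma}\le1$. The vectors $\psi^0$ and $\psi^1$ span different lines. Apply (12) and Lemma A.1 with $F=\{\rho(\tilde\psi,\psi^0)=0\}$. □

**Proof of Theorem 4.3.** *Upper bound.* Suppose $\Delta\le q$. On $\mathcal E$ we have $\rho(b_0,\psi^*)\le\|b_0-b^*\|$, since $\|b^*\|\ge1$. Lemma A.2 then gives the bound for $N\ge N_0$. For $N<N_0$ the bound is trivial, because $\Delta/n\ge c$.

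For the least-squares estimator on the whole sample, $\rho(\hat\psi,\psi^*)\le K\|\hat\psi-\psi^*\|$. By (13) and (14),
$$E\rho^2(\hat\psi,\psi^*)\le2K^3q/n+KM^2e^{-N/(8K)}.$$
The last term is at most $C/n$, because $nM^2=NM^4\le Ne^{4\sqrt N}$.

*Lower bound.* We use Assouad's method [16, Section 2.7]. In Example 4.1 take $\delta=n^{-1/2}$ and $d=\lfloor\min\{q-1,\Delta\}\rfloor$. Since $\log M>1$ and $\Delta\ge1$, condition (6) holds, $d\ge1$, and $d\ge\min\{q,\Delta\}/4$.

Both $\psi^\omega$ and $\psi^{\omega'}$ have $e_0$-coordinate equal to one. Keeping only the terms that involve this coordinate in Lagrange's identity gives
$$\rho^2(\psi^\omega,\psi^{\omega'})\ge\frac{\|\psi^\omega-\psi^{\omega'}\|^2}{\|\psi^\omega\|^2\|\psi^{\omega'}\|^2}\ge\frac{\delta^2}2\sum_{j=1}^d1\{\omega_j\ne\omega_j'\}.$$
We may assume $\tilde\psi\ne0$. Let $\hat\omega$ minimize $\rho(\tilde\psi,\psi^{\omega})$ over $\omega$. The function $\rho$ is a metric on lines, being the operator norm of the difference of their projections. Hence $\rho(\psi^{\hat\omega},\psi^\omega)\le2\rho(\tilde\psi,\psi^\omega)$.

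Give $\omega$ the uniform prior. By (12) and Lemma A.1, $P(\hat\omega_j\ne\omega_j)\ge e^{-5/8}/4\ge1/8$ for each $j$. The average risk is therefore at least $d/(64n)$, which proves (9).

*Probability of identification.* Keep the same prior, and condition on everything except the second-stage rewards. The mean of each $Y_i$ depends on at most one coordinate of $\omega$. So we face $d$ independent tests between two normal means. The largest probability of deciding all of them correctly is $\prod_jF_0(x_j)$, where $F_0$ is the standard normal distribution function and
$$x_j=\frac\delta2\Big\{\sum_{i=1}^n(e_j'S_i)^2\Big\}^{1/2},\qquad Ex_j^2\le1.$$
Since $F_0$ is increasing and concave on $[0,\infty)$, the product is at most $F_0\{(d^{-1}\sum_jx_j^2)^{1/2}\}^d$. By Markov's inequality, the average probability of identification is at most $t^{-2}+F_0(t)^d$ for every $t>0$. Let $d\to\infty$ and then $t\to\infty$. □

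**Proof of Theorem 4.4.** In Example 4.1 take $d=1$ and $\delta=\max\{n^{-1/2},n_0^{-1/2}\}$. Then (6) holds and $1\le n\delta^2\le L$. Let $P_{0n}$ and $P_{1n}$ correspond to $\omega=0$ and $\omega=1$.

The pseudo-outcome is $Y_1=\eta\xi+W$, where $W=|\psi^{\omega\prime}S|-X$. On $\{U=0\}$ we have $W=-\delta\omega A_1$. On $\{U=1\}$, $W$ is a function of $X$ with $|W|\le g$. Elsewhere $W=0$. Hence
$$\psi_1^*=E[A_1Y_1]=-\kappa\delta\omega,\qquad EW^2\le5\delta^2/4\to0.$$
The two values of $\psi_1^*$ differ by at least $3/(4\sqrt n)$. Applying (12) and Lemma A.1 with $F=\{\sqrt n|\tilde\psi_1|<3/8\}$ gives (10).

The second-stage oracle estimator is $\hat\alpha\psi^\omega$, where $\hat\alpha$ is the slope in the regression of $Y$ on $A_2\psi^{\omega\prime}S$. This regressor is bounded and its second moment is bounded away from zero, so $\hat\alpha=1+O_p(n^{-1/2})$. The estimated pseudo-outcome is
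$$\eta\xi+W+(|\hat\alpha|-1)(X+W).$$
For a variable $V$, let $T(V)$ be half the difference between its sample means in the arms $A_1=1$ and $A_1=-1$. This is the least-squares coefficient of $A_1$, and $T(V)=E[A_1V]+O_p\{(EV^2/n)^{1/2}\}$. In particular, $T(W)=\psi_1^*+o_p(n^{-1/2})$ and $T(X+W)=O_p(n^{-1/2})$. Therefore
$$\sqrt n(\hat\psi_1^{\rm or}-\psi_1^*)=\eta\sqrt n\,T(\xi)+o_p(1)\to_d\mathcal N(0,\eta^2).\qquad\square$$

**Proof of Corollary 4.5.** By (7), statement 1 implies statements 2 and 3. By (8), statement 2 implies statement 1. If statement 1 fails, then $n\le Ln_0$ along a subsequence for some $L\ge1$. Choose $\eta$ so small that $P\{|\mathcal N(0,\eta^2)|\ge3/8\}<e^{-L}/4$. An estimator as in statement 3 would have the limit $\mathcal N(0,\eta^2)$ under both sequences of Theorem 4.4, which contradicts (10). □

**Proof of Theorem 4.6.** In Example 4.1 take $d=2$, $\delta=2^{1/\gamma}n_0^{-1/2}$ and $\omega=0$. Then (6) holds and $\psi^*=e_0$. Put $t_n=\frac12\sqrt{(\log q)/N}$. By assumption,
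$$N/\log q\to\infty,\qquad N^{-1/2}=o(t_n),\qquad g=2^{1/\gamma-1}\sqrt{n/(n_0N)}=o(t_n).$$
Write $\zeta_i=A_{2i}\varepsilon_i$ and $w_i=(1-|\hat\psi'S_i|/h)_+$. The $\zeta_i$ are independent standard normal variables, independent of the covariates, and
$$\Phi_n(\psi)=\sum_i(X_i+\zeta_i-\psi'S_i)^2+\lambda\sum_iw_i|\psi'S_i|.$$
Suppose that $\alpha e_0$, with $\alpha\ne0$, minimizes $\Phi_n$ for some $\lambda$ and $h$. All events and stochastic bounds below are uniform over such triples $(\alpha,\lambda,h)$. The inequality $\Phi_n(\alpha e_0)\le\Phi_n(0)$ gives $|\alpha|\le2(\sum Y_i^2/\sum X_i^2)^{1/2}=O_p(1)$.

Consider first a stratum $j\ge3$. All its subjects have $X=0$ and $S=Me_j/2$, and the $e_j$-coordinate of $\psi$ enters $\Phi_n$ only through them. Their pilot fitted value is therefore $\bar\zeta_j$, the mean of the $\zeta_i$ in the stratum. Optimality of a zero $e_j$-coordinate requires
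$$2|\bar\zeta_j|\le\lambda(1-|\bar\zeta_j|/h)_+. \tag{21}$$
By the Chernoff bound, all strata $j\ge1$ have between $N/2$ and $2N$ subjects with probability tending to one. Given the strata, the standardized means are independent standard normal variables. Their maximum over $j\ge3$ exceeds $\sqrt{\log q}$ with probability tending to one. On these events $\max_{j\ge3}|\bar\zeta_j|\ge t_n$, and (21) forces $\lambda\ge t_n$ and $h\ge t_n$.

Now consider stratum 2. It contains only two covariate values, whose true effects are $0$ and $g$. By (13) and (14), the two pilot fitted values are $O_p(g+N^{-1/2})=o_p(t_n)$. Since $h\ge t_n$, the weights in this stratum are all $1-o_p(1)$.

The right derivative at $t=0$ of $t\mapsto\Phi_n\{\alpha e_0-\operatorname{sign}(\alpha)(2t/M)e_2\}$ equals
$$2\operatorname{sign}(\alpha)\sum_{U_i=2}\{\zeta_i+(1-\alpha)X_i\}+\lambda\Big(\sum_{U_i=2,\,X_i=0}w_i-\sum_{U_i=2,\,X_i=g}w_i\Big).$$
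The first term is $O_p(\sqrt N+Ng)=o_p(Nt_n)$, and the second is $-\lambda N\{1/3+o_p(1)\}$. Since $\lambda\ge t_n$, the derivative is negative with probability tending to one. This contradicts the minimality of $\alpha e_0$. □
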